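# Sharp pretest bounds for unified tests in regression discontinuity designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression discontinuity estimates are usually reported after the design has passed its diagnostic tests. With one covariate, passing is known to reduce the bias caused by an imbalance in that covariate. We ask what happens with several, working in the Gaussian limit. Suppose first that the bias operates through the covariates. Then the Wald test never hurts, but the Max and standardized Wald tests can bias an unbiased estimate. We find the exact worst case over all symmetric convex tests, for every imbalance and every loss that increases with the absolute error. When the covariates predict the outcome, an imbalance that causes no bias leaves coverage intact after every such test if and only if its Mahalanobis length is at most one. Whatever the source of the bias, no such test raises the worst-case risk over a Mahalanobis ball of violations. Hence, bias-aware intervals built for that ball remain valid conditional on passing. These results rest on a new sharp form of Šidák's inequality for a normal vector with nonzero mean.

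## 1 Introduction

A regression discontinuity (RD) estimate is rarely trusted unless the design passes its diagnostic tests. Fusejima, Ishihara and Sawada (2022; hereafter FIS) merge the density test and the covariate balance tests into one. They set aside the Wald statistic, whose size is distorted in finite samples. They recommend instead the sum of the squared $t$ statistics (standardized Wald, or sWald) and the largest squared $t$ statistic (Max).

Reporting an estimate only after a pass changes its distribution. FIS (Section 5.2) study this effect under joint normality, in a linear model whose bias comes from an imbalance in a single covariate. They find that passing pushes the bias toward zero, and they see the same in three numerical examples with four to six covariates.

However, unified tests are needed because studies examine many covariates, and that theory covers only one. With several covariates, can passing a unified test make the estimate worse, and by how much?

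It can. With one covariate, passing only shrinks the expected imbalance. With several, it may also rotate the imbalance toward a direction that matters for the outcome. The Wald test never rotates it, but the two recommended tests do.

We determine the largest possible damage. We keep the Gaussian model of FIS and allow any test whose acceptance region is convex and symmetric in the balance statistics. For any loss that increases with the absolute error, the worst case is obtained by confining the balance statistics to a line through the origin. A supremum over convex sets in any dimension thus becomes a supremum of normal expectations over one angle. The sWald test itself approaches this bound in extreme designs.

Three consequences follow. To state them, let $B$ be the Mahalanobis length of the imbalance, and let $R$ be the multiple correlation between the estimate and the balance statistics. Suppose that the bias operates through the covariates.

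1. After a pass, the absolute standardized error is stochastically no larger than $|N(RB,1)|$. This is also the worst case without a pretest over imbalances of length $B$. A version of this result holds for any source of bias.
2. No test can lower coverage in exactly two situations. Either the imbalance is collinear with the vector of correlations between the estimate and the balance statistics, or it causes no bias and $B\le1$.
3. For any bounded set of imbalances, an explicit formula gives the smallest critical value that is valid after every test.

These findings add to the literature on pretesting. Roth (2022) derives the conditional mean and variance after a pretest and shows that testing for pre-trends can aggravate bias. The closest work is de Chaisemartin and D'Haultfœuille (2024). They prove that conventional intervals remain valid after a symmetric convex pretest when the tested restriction is true. They also give sufficient conditions for conditional coverage to exceed unconditional coverage when it is false. We extend the validity result from the null to every ball around it, using the bias-aware intervals of Armstrong and Kolesár (2018, 2021). In our model, we also give the exact worst case at each alternative. Sarfati and Vilfort (2026) avoid the problem by residualizing the estimate on the diagnostics, which is related to covariate adjustment in RD designs (Calonico et al., 2019). Like FIS, we study the unadjusted estimate.

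We also add to the theory of Gaussian inequalities. Khatri (1967) and Šidák (1967) show that a symmetric slab and a symmetric convex set are nonnegatively correlated under a centered normal law. Royen (2014) proves the same for two symmetric convex sets. Szarek and Werner (1999) and Nakamura and Tsuji (2025) replace symmetry by conditions that match the barycenters of the two sets. Under an imbalance those conditions generally fail, and so does the correlation inequality. To our knowledge, the sharp substitute in Theorem 3.1 is new.

Section 2 shows that the problem exists, and Section 3 gives the inequality and its consequences. Section 4 contains numerical illustrations. Section 5 treats multiple outcomes and feasible statistics, and Section 6 concludes. All proofs are in Appendix A.

## 2 Pretesting with several covariates

Let $T_Y=(\hat\tau_Y-\tau_Y)/\mathrm{se}(\hat\tau_Y)$ be the standardized error of the RD estimate. Let $T_Z$ be the vector of $d$ balance $t$ statistics, and let $T_f$ be the density $t$ statistic.

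**Assumption 1.** The vector $(T_Y,T_Z')'$ is normal with mean $(\delta_Y,\delta_Z')'$ and nonsingular covariance matrix
$$\Omega=\begin{pmatrix}1&\gamma'\\ \gamma&V\end{pmatrix},$$
where $V$ is a correlation matrix. The statistic $T_f\sim N(\delta_f,1)$ is independent of this vector.

Assumption 1 is the model of FIS (Section 5.2) with $d$ covariates. The independence of $T_f$ reflects the orthogonality in their Theorem 3.1. The number $\delta_Y$ is the unconditional bias, measured in standard errors.

**Assumption 2.** The bias operates through the covariates: $\delta_Y=\gamma'V^{-1}\delta_Z$.

Assumption 2 corresponds to their linear model $Y=\tau_Y1\{X\ge0\}+\mu_Y(X)+\beta'Z+e$ with $E[e\mid X,Z]=0$, estimated with a common bandwidth and negligible smoothing bias. There, $\hat\tau_Y-\tau_Y-\beta'\hat\tau_Z$ has mean zero and is uncorrelated with $\hat\tau_Z$. The assumption can fail under unobserved confounding or separate bandwidths. Propositions 3.2(b) and 5.1 do not use it.

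Define
$$W=V^{-1/2}T_Z,\quad \theta=V^{-1/2}\delta_Z,\quad a=V^{-1/2}\gamma,\quad B=\|\theta\|,\quad R=\|a\|,\quad \sigma=\sqrt{1-R^2}.$$
Then $\sigma>0$ and
$$T_Y=a'W+\sigma\varepsilon,\qquad W\sim N(\theta,I_d),\qquad \varepsilon\sim N(\theta_0,1),\tag{2.1}$$
where $W$, $\varepsilon$ and $T_f$ are independent and $\theta_0=(\delta_Y-a'\theta)/\sigma$. Assumption 2 says that $\theta_0=0$.

A design *passes* when $(T_Z,T_f)$ lies in a Borel set $\mathcal T$ of positive volume. We call the test *symmetric convex* if each section $\{z:(z,t)\in\mathcal T\}$ is convex and symmetric about the origin, or is empty. For a critical value $\chi$, the Wald, sWald and Max tests pass when, respectively,
$$T_Z'V^{-1}T_Z+T_f^2\le\chi,\qquad \|T_Z\|^2+T_f^2\le\chi,\qquad \max\{\|T_Z\|_\infty^2,T_f^2\}\le\chi .$$
All three are symmetric convex. So are separate two-sided $t$ tests, with or without a Bonferroni correction, and any rule that requires several of these tests to pass.

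A *loss* is a nondecreasing function $L:[0,\infty)\to[0,\infty)$, and its *risk* is $E[L(|T_Y|)]$. The choice $L(x)=x^2$ gives the mean squared error (MSE). The choice $L(x)=1\{x>c\}$ gives the noncoverage probability of $\hat\tau_Y\pm c\cdot\mathrm{se}(\hat\tau_Y)$. Throughout, $\xi$ denotes a standard normal variable.

### 2.1 Fact 1: Passing the Wald test never hurts

**Proposition 2.1.** *Suppose Assumptions 1 and 2 hold and the Wald test is used. Then $E[T_Y\mid\text{pass}]$ lies between $0$ and $\delta_Y$, and $E[L(|T_Y|)\mid\text{pass}]\le E[L(|T_Y|)]$ for every loss.*

This benchmark is elementary and is in the spirit of the sufficient conditions of de Chaisemartin and D'Haultfœuille (2024). We do not claim it as new.

### 2.2 Fact 2: Passing the Max or sWald test can create bias

**Proposition 2.2.** *Fix $d\ge2$, $V$, $\delta_f$, $\chi>0$ and $R\in(0,1)$. Consider the Max test, or the sWald test with $V\ne I_d$. There are $\gamma$ and $\delta_Z$ for which Assumptions 1 and 2 hold, $\delta_Y=0$, and $E[T_Y\mid\text{pass}]\ne0$.*

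The mechanism is the one Rubin (1976) noted for matching. A procedure that does not shrink all imbalances in the same proportion increases the bias of some linear outcome. The remaining question is how far this can go.

## 3 Sharp bounds based on a noncentral Šidák inequality

We proceed in two steps. We first solve an extremal problem for a shifted normal vector, and then apply the solution to the diagnostic tests.

### 3.1 New Gaussian inequality

**Theorem 3.1.** *Let $W\sim N(\theta,I_d)$, let $a\in\mathbb R^d$, and let $L$ be a loss. Then*
$$\sup_K\,E\big[L(|a'W|)\,\big|\,W\in K\big]=\sup_{\|w\|=1}E\big[L\big(|a'w|\,|\xi+\theta'w|\big)\big],\tag{3.1}$$
*where $K$ ranges over the convex sets of positive volume that are symmetric about the origin. In particular, for every such $K$, every unit vector $a$ and every $c>0$,*
$$P\big(|a'W|\le c,\ W\in K\big)\ \ge\ P\big(\big|\xi+\|\theta\|\big|\le c\big)\,P(W\in K).\tag{3.2}$$

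The expectation on the right of (3.1) is the risk when $W$ is conditioned to lie on the line spanned by $w$. The choice $w=a/\|a\|$ gives the unconditional risk. When $\theta=0$, (3.2) is the Khatri–Šidák inequality.

**Remark 1 (Idea of the proof).** We reduce $K$ to a planar set and then replace its boundary by chords, which gives a strip. This is a familiar device; see, for example, Szarek and Werner (1999). The new step is Lemma A.2, which compares a strip with a line of a generally *different* slope, chosen according to the loss.

### 3.2 Bounds for the unified tests

For a unit vector $w$, put
$$m_w=(a'w)(\theta'w),\qquad s_w^2=1-R^2+(a'w)^2 .$$

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every loss, the supremum of $E[L(|T_Y|)\mid\text{pass}]$ over symmetric convex tests equals*
$$\sup_{\|w\|=1}E\big[L(|m_w+s_w\xi|)\big].\tag{3.3}$$

*(b) Every symmetric convex test satisfies*
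$$\frac{\delta_Y-RB}{2}\le E[T_Y\mid\text{pass}]\le\frac{\delta_Y+RB}{2}.$$
*If $d\ge2$, neither endpoint can be improved.*

*(c) Let $d\ge2$. These bounds depend on the design only through $(R,B,\delta_Y)$. The sWald test of any fixed level approaches each of them along a sequence of two-covariate designs with the same $(R,B,\delta_Y)$.*

In (3.3), $w$ may be restricted to a plane containing $a$ and $\theta$, so the search is over one angle. When $d=1$, we have $|\delta_Y|=RB$, and (b) places the conditional bias between $0$ and $\delta_Y$. This recovers the finding of FIS.

**Remark 2 (Role of the density test).** The bounds do not involve $\delta_f$. Nevertheless, a density jump matters for the sWald test, because a large $T_f^2$ leaves little room for $\|T_Z\|^2$. The designs in (c) combine a large density jump with two nearly collinear covariates. Their passing probability tends to zero, so the bounds can be conservative for a design that passes often.

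The next result shows that passing never worsens the worst case. Let $\bar B=(B^2+\theta_0^2)^{1/2}$. This is the Mahalanobis length of $(\delta_Y,\delta_Z')'$ with respect to $\Omega$.

**Proposition 3.2.** *Consider any symmetric convex test and any loss.*

*(a) Under Assumptions 1 and 2, $E[L(|T_Y|)\mid\text{pass}]\le E[L(|\xi+RB|)]$.*

*(b) Under Assumption 1 alone, $E[L(|T_Y|)\mid\text{pass}]\le E[L(|\xi+\bar B|)]$.*

In each part, the right side is the largest unconditional risk among violations of the given length.

Let $\mathrm{cv}_\alpha(x)$ be the $1-\alpha$ quantile of $|\xi+x|$. A researcher who assumes $\bar B\le M$ and ignores the pretest would report the bias-aware interval $\hat\tau_Y\pm\mathrm{cv}_\alpha(M)\,\mathrm{se}(\hat\tau_Y)$. By (b), this interval has coverage at least $1-\alpha$ conditional on passing. Under Assumption 2 and $B\le M$, the same is true with $\mathrm{cv}_\alpha(RM)$. The reader of the study does not need to know which test was used.

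We next identify the designs for which no test can hurt.

**Proposition 3.3.** *Suppose Assumptions 1 and 2 hold, and fix $c>0$. The following are equivalent.*

*(i) $P(|T_Y|\le c\mid\text{pass})\ge P(|T_Y|\le c)$ for every symmetric convex test.*

*(ii) $E[L(|T_Y|)\mid\text{pass}]\le E[L(|T_Y|)]$ for every such test and every loss.*

*(iii) Either $\gamma$ and $\delta_Z$ are linearly dependent, or $\delta_Y=0$ and $B\le1$.*

The first case in (iii) includes the null hypothesis and all one-covariate designs. In the second case, passing may create bias, yet the absolute error is still stochastically no larger than before. Geometrically, a symmetric convex set can be moved along a slab by up to one standard deviation without losing Šidák's inequality. No larger distance works for all sets.

Finally, we allow restrictions other than a ball.

**Proposition 3.4.** *Suppose Assumptions 1 and 2 hold, and fix $\Omega$ and $\alpha\in(0,1)$. Let $\Theta\subset\mathbb R^d$ be nonempty and bounded, and put $H(w)=\sup_{\theta\in\Theta}|\theta'w|$. The smallest $c$ such that $P(|T_Y|\le c\mid\text{pass})\ge1-\alpha$ for all $\theta\in\Theta$ and all symmetric convex tests is*
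$$c^*(\Theta)=\sup_{\|w\|=1}s_w\,\mathrm{cv}_\alpha\!\left(\frac{|a'w|\,H(w)}{s_w}\right).$$

**Remark 3 (Balls and rectangles).** For a centered ball, $c^*$ equals the unconditional critical value. For a rectangle, it can be larger. Take $d\ge2$, $V=I_d$, $\gamma=(R,0,\dots,0)'$ with $R>0$, and $\Theta=[-M,M]^d$ with $M>0$. The largest bias is $RM$ without a pretest, but its supremum after a pretest is $RM(1+\sqrt d)/2$. Proposition 3.3, applied at $\theta=(M,\dots,M)'$, gives $c^*>\mathrm{cv}_\alpha(RM)$.

## 4 Numerical illustrations

Suppose Assumptions 1 and 2 hold, $d\ge2$ and $\delta_Y=0$. Without a pretest, the estimate is unbiased and its standardized MSE is one. By Proposition 3.1, the worst absolute bias after a pass is $RB/2$, and the worst MSE is
$$\max_{0\le x\le1}\big\{1-R^2x+R^2B^2x(1-x)\big\}=\begin{cases}1,&B\le1,\\[2pt] 1+\dfrac{R^2}{4}\Big(B-\dfrac1B\Big)^2,&B>1.\end{cases}$$

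Table 1 compares these bounds with the 5% Max test in two designs with $d=2$ and $\delta_f=0$.

- In Design 1, $V=I_2$, $\delta_Z=(3,-1)'$ and $\gamma=R(1,3)'/\sqrt{10}$. The test passes when all three $t$ statistics lie within $\pm2.388$.
- Design 2 is the limit as the correlation between the balance statistics tends to one. With $e_\pm=(1,\pm1)'/\sqrt2$, we hold $\theta=3e_+-3e_-$ and $a=R(e_++e_-)/\sqrt2$ fixed. Both balance statistics converge to $e_+'W\sim N(3,1)$, and the threshold converges to $2.236$.

**Table 1: Bias and MSE after passing the Max test**

| | $P(\text{pass})$ | Bias | Bound on absolute bias | MSE | Bound on MSE |
|---|---|---|---|---|---|
| Design 1 | 0.24 | $-0.23R$ | $1.58R$ | $1-0.26R^2$ | $1+2.03R^2$ |
| Design 2 | 0.22 | $-0.95R$ | $2.12R$ | $1+0.51R^2$ | $1+4.01R^2$ |

*Notes*: Entries refer to $T_Y$ and are rounded values of closed-form truncated normal moments.

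In both designs, the power is close to the 80% used in the calibrations of FIS, and passing biases an unbiased estimate. In Design 2, it also raises the MSE. Both remain well inside the bounds, which must cover every symmetric convex test.

## 5 Extension

### 5.1 Multiple outcomes

Studies often report a joint confidence region for several effects. Proposition 3.2(b) has the following counterpart.

**Proposition 5.1.** *Let $T_Y$ be a vector. Suppose $(T_Y',T_Z')'$ is normal with nonsingular covariance matrix and is independent of $T_f\sim N(\delta_f,1)$. Let $\bar B$ be the Mahalanobis length of its mean $(\delta_Y',\delta_Z')'$. Let $\mathcal C$ be a convex set, symmetric about the origin, such that $P(T_Y-\delta_Y\in\mathcal C)=P(|\xi|\le c)$ for some $c\in(0,\infty)$. Then every symmetric convex test satisfies*
$$P(T_Y\in\mathcal C\mid\text{pass})\ge P(|\xi+\bar B|\le c).$$

At $\bar B=0$, this is Royen's inequality, which the proof uses. The remaining step is a two-sided analogue of the Gaussian comparison for strongly log-concave laws in Gopi, Lee and Liu (2022). The argument gives a second proof of (3.2), but it does not give the exact formula (3.1). We do not claim that the bound is sharp for regions other than slabs.

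### 5.2 Feasible statistics

The coverage statements for a scalar effect carry over to local alternatives with a fixed number of covariates.

**Proposition 5.2.** *Suppose $(T_{Y,n},T_{Z,n},T_{f,n})$ converges in distribution to a vector satisfying Assumption 1. Suppose also that $\hat V\to V$ and $\hat c\to c$ in probability. For the Wald, sWald or Max test of fixed level computed with $\hat V$,*
$$P(|T_{Y,n}|\le\hat c\mid\text{pass}_n)\to P(|T_Y|\le c\mid\text{pass}).$$

For an example, start from a valid design with nonrandom bandwidths. Suppose that Theorem A.1 of FIS and their consistent covariance estimator apply, with the outcome listed among the covariates and a nonsingular limit. Now add a jump proportional to $(nh_k)^{-1/2}$ to the $k$th variable, where $h_k$ is its bandwidth. Each local polynomial estimate moves by exactly the jump. The nearest-neighbor covariance estimates do not change, because neighbors come from the same side of the cutoff. Hence, Proposition 5.2 applies with $\delta_f=0$ and any $(\delta_Y,\delta_Z)$.

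## 6 Conclusion

The bias reduction that pretesting delivers with one covariate does not extend to the Max and sWald tests with several. In the Gaussian limit, when the bias operates through the covariates, we found the exact worst case over symmetric convex tests. Whatever the source of the bias, passing never raises the worst-case risk over a Mahalanobis ball.

For practice, a pass should not be read as evidence that the bias has shrunk. A researcher who wants to allow for undetected violations can bound their Mahalanobis length and report the usual bias-aware interval, with no pretest correction. If the bias operates through the covariates and the bounds are stated covariate by covariate, Proposition 3.4 supplies a critical value that is valid after any of these tests.

Two questions remain open. We have not found the worst case for the Max test alone, or under a lower bound on the passing probability. We also do not know the exact analogue of (3.1) for joint confidence regions.

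## Appendix A Formal results

### A.1 Setup and notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. "Symmetric" means symmetric about the origin. We use the following facts.

- **(F1)** The variable $|\xi+x|$ is stochastically nondecreasing in $|x|$.
- **(F2)** Multiplying a density on the line by a nonincreasing function, and renormalizing, gives a stochastically smaller law. This is Chebyshev's association inequality.
- **(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F4)** Under a centered normal law, $P(K\cap A)\ge P(K)P(A)$ for symmetric convex sets $K$ and $A$ (Royen, 2014).
- **(F5)** If $g$ is log-concave and $g\phi$ is a density, the increasing map that sends $N(0,1)$ to this density is 1-Lipschitz (Caffarelli, 2000).

Only Proposition 5.1 uses (F4) and (F5).

By monotone convergence, a risk under $L$ is the supremum over $j$ of the risks under $\min\{L,j\}$. Suprema commute, so we assume throughout that $L$ is bounded.

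Define $L_\sigma(x)=E[L(|x+\sigma\xi|)]$ for $x\ge0$. By (F1), $L_\sigma$ is a loss. Under Assumptions 1 and 2, (2.1) gives
$$E[L(|T_Y|)\mid W,T_f]=L_\sigma(|a'W|),\qquad E\big[L_\sigma(|a'w|\,|\xi+\theta'w|)\big]=E\big[L(|m_w+s_w\xi|)\big].\tag{A.1}$$

Given $T_f$, a symmetric convex test passes when $W$ lies in a symmetric convex set, and the law of $(W,\varepsilon)$ is unchanged. Therefore, a bound on a conditional expectation that holds for every such set also holds for the test, by averaging over $T_f$.

### A.2 Preliminary lemmas

The first lemma is a one-variable case of the Griffiths–Hurst–Sherman inequality; see Ellis, Monroe and Newman (1976). We include a proof.

**Lemma A.1.** *For $\ell>0$, let $U(v)=-\log P(|\xi+v|\le\ell)$. Then $U$ is smooth and even, $0\le U''\le1$, and $U''$ is nondecreasing on $[0,\infty)$.*

*Proof.* We have
$$U(v)=\frac{v^2}{2}-\log\int_{-\ell}^{\ell}e^{vy}\phi(y)\,dy .$$
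Let $p$ be the density of $N(v,1)$ truncated to $[-\ell,\ell]$. Let $m$, $\mu_2$ and $\mu_3$ be its mean, variance and third central moment. Then $U'=v-m$, $U''=1-\mu_2\le1$ and $U'''=-\mu_3$.

Let $v\ge0$. By (F1), $U'(v)\ge0$, so $m\le v$. Put $y_0=\ell-m$ and $\Delta(y)=p(m+y)-p(m-y)$. For $0<y\le y_0$, the point $m+y$ is in the support and is at least as close to $v$ as $m-y$ is. Thus $\Delta(y)\ge0$. For $y>y_0$, we have $p(m+y)=0$, so $\Delta(y)\le0$. Since $\int_0^\infty y\Delta(y)\,dy=0$,
$$\mu_3=\int_0^\infty y\,(y^2-y_0^2)\,\Delta(y)\,dy\le0 .$$
Hence, $U''$ is nondecreasing on $[0,\infty)$. Finally, $U''(0)\ge0$ because $U$ is minimized at zero. ∎

The second lemma compares a strip with a line.

**Lemma A.2.** *Let $U$ be as in Lemma A.1, and let $b\ge0$ and $r>0$. There are $\kappa\in[0,1]$ and $C\in\mathbb R$ such that*
$$D(z)=U(b-z)-\tfrac12(b-\kappa z)^2$$
*satisfies $D(z)\le C$ for $|z|\le r$ and $D(z)\ge C$ for $|z|\ge r$.*

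*Proof.* If $b=0$, take $\kappa=0$ and $C=U(r)$. Suppose that $b>0$.

*Choice of $\kappa$.* Let $J(s)=U(s+r)-U(s-r)$. By Lemma A.1, $J(0)=0$, $0\le J'\le2r$, and $J''\ge0$ on $[0,\infty)$. Set
$$\kappa=\frac{J(b)}{2br}.$$
Then $\kappa\in[0,1]$, and convexity of $J$ gives $2\kappa r\le J'(b)$. Moreover, $D(-r)-D(r)=J(b)-2\kappa br=0$. Let $C=D(r)=D(-r)$, and define
$$\varphi(s)=U(s-r)-\tfrac12(s-\kappa r)^2 .$$
This function is concave because $U''\le1$. It satisfies
$$\varphi(b)=\varphi(-b)=C,\qquad \varphi'(b)+\varphi'(-b)=2\kappa r-J'(b)\le0.\tag{A.2}$$

*The case $|z|\le r$.* Put $\lambda=(r+z)/(2r)$, $s_1=b+\kappa(r-z)$ and $s_2=-b+\kappa(r+z)$. Direct calculation gives
$$s_1-\kappa r=-(s_2-\kappa r)=b-\kappa z,\qquad \lambda(s_1-r)+(1-\lambda)(r-s_2)=b-z .$$
Since $U$ is convex and even, $D(z)\le\lambda\varphi(s_1)+(1-\lambda)\varphi(s_2)$. Bound $\varphi(s_1)$ by the tangent at $b$ and $\varphi(s_2)$ by the tangent at $-b$. By (A.2),
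$$D(z)\le C+\frac{\kappa(r^2-z^2)}{2r}\,\big\{\varphi'(b)+\varphi'(-b)\big\}\le C .$$

*The case $|z|\ge r$.* Put $v_1=b-r$, $v_2=b+r$ and
$$F(v)=D(b-v)=U(v)-\tfrac12\{(1-\kappa)b+\kappa v\}^2 .$$
Then $F(v_1)=F(v_2)=C$, and we must show that $F\ge C$ outside $(v_1,v_2)$.

We use two properties of $F$. First, $F(-v)\ge F(v)$ for $v\ge0$. Second, $F'$ is convex on $[0,\infty)$ and $F'(0)=-\kappa(1-\kappa)b\le0$. The second property implies that $F'(v)/v$ is nondecreasing for $v>0$, so $F$ is a convex function of $v^2$ on $v\ge0$.

We have $|v_1|<v_2$, and the first property gives $F(|v_1|)\le C=F(v_2)$. Convexity in $v^2$ therefore gives $F\ge C$ on $[v_2,\infty)$. If $v_1>0$, it also gives $F\ge C$ on $[0,v_1]$. By the first property, the same bounds hold on the mirror images of these intervals.

Only $v\in[-v_2,-|v_1|]$ remains. For such $v$, set $s=b-\kappa(v_1-v)$. Since $0\le v_1-v\le2b$, we have $s\in[-b,b]$. Concavity and (A.2) give $\varphi(s)\ge C$. Furthermore,
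$$s-\kappa r=(1-\kappa)b+\kappa v,\qquad |s-r|=|(1-\kappa)v_1+\kappa v|\le|v| .$$
Because $U$ is nondecreasing in the absolute value of its argument, $F(v)\ge\varphi(s)\ge C$. ∎

### A.3 Proofs of the results

**Proof of Theorem 3.1.** By (F1), the expectation on the right of (3.1) is nondecreasing in both $|a'w|$ and $|\theta'w|$. Thus (3.2) follows from (3.1) with $L(x)=1\{x>c\}$.

*Lower bound.* For a unit vector $w$, let $K_\ell=\{x:\|x-(w'x)w\|\le\ell\}$. The event $W\in K_\ell$ is independent of $w'W\sim N(\theta'w,1)$. On this event,
$$|a'W-(a'w)(w'W)|\le\|a\|\ell.\tag{A.3}$$
As $\ell\to0$, the conditional law of $a'W$ converges to that of $(a'w)(\xi+\theta'w)$. If $a'w\ne0$, the limit has a density. The risks then converge, because $L$ is bounded and has countably many discontinuities. If $a'w=0$, the target value $L(0)$ is a trivial lower bound.

*Upper bound.* The case $a=0$ is trivial, so rescale $L$ and assume $\|a\|=1$. We may also assume $d\ge2$. Indeed, appending an independent centered coordinate and replacing $K$ by $K\times\mathbb R$ leaves the right side of (3.1) unchanged, by the monotonicity noted above. After an orthogonal transformation, $a=(1,0,\dots,0)'$ and $\theta=(\theta_1,\theta_2,0,\dots,0)'$ with $\theta_2\ge0$.

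Let $t$ be the right side of (3.1), and put $\psi(x)=L(|x|)-t$. We must show that
$$E[\psi(W_1)1\{W\in K\}]\le0.\tag{A.4}$$
For $w$ proportional to $(1,k,0,\dots,0)'$, the variable $(a'w)(\xi+\theta'w)$ is normal with mean $(\theta_1+k\theta_2)/(1+k^2)$ and variance $1/(1+k^2)$. Its density is proportional to $\phi(x-\theta_1)\phi(\theta_2-kx)$. By the definition of $t$,
$$\int\psi(x)\,\phi(x-\theta_1)\,\phi(\theta_2-kx)\,dx\le0\quad\text{for all }k\in\mathbb R.\tag{A.5}$$

If $\psi\le0$ everywhere, (A.4) is immediate. Otherwise, note that $\psi$ is nondecreasing in $|x|$ and, by (A.5), is not positive almost everywhere. Hence, there is $r\in(0,\infty)$ such that $\psi(x)\le0$ for $|x|<r$ and $\psi(x)>0$ for $|x|>r$.

*Step 1: strips.* Let $S=\{(x_1,x_2):|x_2-kx_1|\le\ell\}$. We claim that $E[\psi(W_1)1\{(W_1,W_2)\in S\}]\le0$. This is trivial if $\ell=0$, and it follows from (A.5) and independence if $k=0$.

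In the remaining case, apply Lemma A.2 with $b=\theta_2$ and with $|k|r$ in place of $r$. The signs of $\psi$ give $\psi(x)e^{-D(kx)}\le\psi(x)e^{-C}$ for $|x|\ne r$. Therefore,
$$\begin{aligned}E[\psi(W_1)1\{(W_1,W_2)\in S\}]&=\int\psi(x)\,\phi(x-\theta_1)\,e^{-U(\theta_2-kx)}\,dx\\&=\sqrt{2\pi}\int\psi(x)\,e^{-D(kx)}\,\phi(x-\theta_1)\,\phi(\theta_2-\kappa kx)\,dx\\&\le\sqrt{2\pi}\,e^{-C}\int\psi(x)\,\phi(x-\theta_1)\,\phi(\theta_2-\kappa kx)\,dx\le0 .\end{aligned}$$
The last inequality is (A.5) with slope $\kappa k$.

*Step 2: planar sets.* We extend the claim to any symmetric convex $A\subset\mathbb R^2$. Its boundary is null, so by dominated convergence we may assume that $A$ is compact. If $A$ misses the line $x_1=r$, then $A\subset\{|x_1|<r\}$ and the claim is clear.

Otherwise, write the intersection of $A$ with that line as $\{r\}\times[kr-\ell,kr+\ell]$. By symmetry, its intersection with $x_1=-r$ is $\{-r\}\times[-kr-\ell,-kr+\ell]$. Let $S$ be the strip with these $k$ and $\ell$. The set $S\cap\{|x_1|\le r\}$ is the convex hull of the two segments, so it lies in $A$.

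Next, $A\cap\{|x_1|>r\}\subset S$. To see this, suppose that $x\in A$ has $x_1>r$ and $x_2-kx_1>\ell$. The segment from $x$ to $(-r,-kr+\ell)\in A$ would cross the line $x_1=r$ above $kr+\ell$, a contradiction. The other cases are symmetric.

The two inclusions give $\psi(x_1)1_A(x)\le\psi(x_1)1_S(x)$ whenever $|x_1|\ne r$. The claim follows from Step 1.

*Step 3: general sets.* Let $G(x_1,x_2)=P((x_1,x_2,W_3,\dots,W_d)\in K)$. This function is even because $W_3,\dots,W_d$ are centered, and it is log-concave by (F3). Hence, each set $\{G>y\}$ is symmetric and convex. By Step 2,
$$E[\psi(W_1)1\{W\in K\}]=\int_0^1E\big[\psi(W_1)1\{G(W_1,W_2)>y\}\big]\,dy\le0 .$$
This is (A.4). ∎

**Proof of Proposition 2.1.** The case $R=0$ is trivial. Otherwise, rotate so that $a'W=RW_1$, and let $\theta_1=E[W_1]$. The Wald test passes when $\|W\|^2+T_f^2\le\chi$. Thus $P(\text{pass}\mid W_1=x)$ is even and nonincreasing in $|x|$. By (F2), passing makes $|W_1|$ stochastically smaller. The risk inequality follows from (A.1).

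With or without conditioning on a pass, the mean of $W_1$ given $|W_1|=x$ is $x\tanh(\theta_1x)$. This has the sign of $\theta_1$, and its absolute value is nondecreasing in $x$. The bias statement follows. ∎

**Proof of Proposition 2.2.** Let $\nu$ be the finite measure with density $P(\text{pass}\mid W=x)\,e^{-\|x\|^2/2}$, and let $\mathcal M(\theta)=\int e^{\theta'x}\,d\nu(x)$. Then $E[W\mid\text{pass}]=\nabla\log\mathcal M(\theta)$.

Suppose that this gradient is a multiple of $\theta$ whenever $0<\|\theta\|<1$. Spheres are connected when $d\ge2$, so $\mathcal M$ is rotation invariant on the open unit ball. By uniqueness of moment generating functions, $\nu$ is rotation invariant. However, its support is a parallelepiped for the Max test and the ellipsoid $\{x'Vx\le\chi\}$ for the sWald test. The former is never rotation invariant, and the latter is so only if $V=I_d$.

Hence, for some $\theta$, the vector $E[W\mid\text{pass}]$ has a nonzero component orthogonal to $\theta$. Let $a$ be that component, scaled to length $R$. Then $\gamma=V^{1/2}a$ and $\delta_Z=V^{1/2}\theta$ have the stated properties. ∎

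**Proof of Proposition 3.1.** Part (a) follows from (A.1) and Theorem 3.1 applied to $L_\sigma$.

For (b), fix a symmetric convex $K$ of positive volume. Let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and covariance matrix of $W$ given $W\in K$. The Jacobian of $\mu$ is $\Sigma$. The Hessian of $\theta\mapsto\log P(W\in K)$ is $\Sigma-I_d$, which is negative semidefinite by (F3). Since $\mu(0)=0$,
$$\mu(\theta)=\bar\Sigma\theta,\qquad \bar\Sigma=\int_0^1\Sigma(s\theta)\,ds,\qquad 0\preceq\bar\Sigma\preceq I_d .$$
Thus $\|\mu(\theta)-\theta/2\|\le B/2$, and so $|a'\mu(\theta)-\delta_Y/2|\le RB/2$.

If $d\ge2$, consider the quadratic form $w\mapsto m_w$ on a plane containing $a$ and $\theta$. Its eigenvalues are $(\delta_Y\pm RB)/2$. By (A.3), both values are limits of conditional biases.

For (c), projecting $w$ onto that plane and rescaling it to unit length does not decrease $|a'w|$ or $|\theta'w|$. If the projection is zero, any unit vector in the plane serves. Hence, (3.3) depends only on $(R,B,\delta_Y)$, and we may take $d=2$.

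Fix $w$, and rotate $a$, $\theta$ and $w$ together so that $w=e_-$, where $e_\pm=(1,\pm1)'/\sqrt2$. Let $V$ have off-diagonal element $\rho$, and set $\gamma=V^{1/2}a$ and $\delta_Z=V^{1/2}\theta$. With $W_\pm=e_\pm'W$, the sWald test passes when
$$(1+\rho)W_+^2+(1-\rho)W_-^2+T_f^2\le\chi_\rho .$$
As $\rho\to1$, the critical value converges to some $\chi_1>0$. The indicator of passing converges almost surely to that of $\mathcal E=\{2W_+^2+T_f^2\le\chi_1\}$, which is independent of $(W_-,\varepsilon)$. For $0<\eta<\chi_1/2$,
$$P(W_+^2>\eta\mid\mathcal E)\le\frac{P(T_f^2\le\chi_1-2\eta)}{P(2W_+^2\le\eta)\,P(T_f^2\le\chi_1-\eta)}\to0\quad\text{as }\delta_f\to\infty .$$
Moreover, $W_+$ is bounded on $\mathcal E$. Letting first $\rho\to1$ and then $\delta_f\to\infty$, the conditional law of $T_Y$ converges to $N(m_w,s_w^2)$, and its mean converges to $m_w$. A diagonal sequence completes the proof. ∎

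**Proof of Proposition 3.2.** For (a), Theorem 3.1, (A.1) and (F1) bound the conditional risk by
$$E[L_\sigma(R\,|\xi+B|)]=E[L(|\xi+RB|)].$$
For (b), apply Theorem 3.1 in $\mathbb R^{d+1}$ to $(W',\varepsilon)'$, whose mean has length $\bar B$. Use the unit vector $(a',\sigma)'$ and the sets $K\times\mathbb R$. ∎

**Proof of Proposition 3.3.** Clearly (ii) implies (i).

Suppose (iii) holds. If $a$ and $\theta$ are linearly dependent, then $|\delta_Y|=RB$, and Proposition 3.2(a) gives (ii).

Otherwise, $a'\theta=0$ and $0<B\le1$. For a unit vector $w$, put $s=|\theta'w|$. Bessel's inequality gives
$$|a'w|\le R\sqrt{1-s^2/B^2}\le R\sqrt{1-s^2}.$$
For $s<1$, the ratio of the density of $|\xi+s|$ to that of $|\xi|/\sqrt{1-s^2}$ is proportional to $\cosh(sx)e^{-s^2x^2/2}$. This is nonincreasing on $[0,\infty)$ because $\tanh y\le y$. By (F2), $|a'w|\,|\xi+\theta'w|$ is stochastically no larger than $R|\xi|$. The same is trivially true for $s=1$. Since $R|\xi|$ has the unconditional law of $|a'W|$, Theorem 3.1 and (A.1) give (ii).

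Now suppose (iii) fails. Rotate so that $a=(R,0,\dots,0)'$ and $\theta=(\theta_1,\theta_2,0,\dots,0)'$, with $R>0$ and $\theta_2>0$. For $w=(\cos\eta,\sin\eta,0,\dots,0)'$,
$$m_w=\delta_Y\cos^2\eta+R\theta_2\sin\eta\cos\eta,\qquad s_w^2=1-R^2\sin^2\eta .$$
Let $Q(\eta)=P(|m_w+s_w\xi|\le c)$, so that $Q(0)=P(|T_Y|\le c)$. If $\delta_Y\ne0$, then
$$Q'(0)=R\theta_2\{\phi(c+\delta_Y)-\phi(c-\delta_Y)\}\ne0 .$$
If $\delta_Y=0$, then $\theta_2=B>1$ and
$$Q(\eta)=Q(0)-c\,\phi(c)\,R^2(B^2-1)\,\eta^2+O(\eta^4).$$
In either case, $Q(\eta)<Q(0)$ for some $\eta$. By Proposition 3.1(a), (i) fails. ∎

**Proof of Proposition 3.4.** Apply Proposition 3.1(a) with $L(x)=1\{x>c\}$. The coverage requirement holds if and only if $c\ge s_w\,\mathrm{cv}_\alpha(|m_w|/s_w)$ for all unit $w$ and all $\theta\in\Theta$. The function $\mathrm{cv}_\alpha$ is continuous and nondecreasing on $[0,\infty)$, so taking the supremum over $\theta$ gives the formula. ∎

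**Proof of Proposition 5.1.** Condition on $T_f$ and whiten $(T_Y',T_Z')'$. It suffices to bound $P(W\in A\mid W\in K)$ when $W\sim N(\theta,I)$ and $\|\theta\|=\bar B$. Here $A$ and $K$ are symmetric and convex, $K$ has positive volume, and $A$ has standard normal measure $P(|\xi|\le c)$.

Let $\nu$ be the standard normal law conditioned on $K$. By (F4), $\nu(A)\ge P(|\xi|\le c)$. This settles the case $\bar B=0$.

For $\bar B>0$, put $y(x)=\theta'x/\bar B$. By symmetry of $A$ and $K$,
$$P(W\in A\mid W\in K)=\frac{\int_A\cosh(\bar By)\,d\nu}{\int\cosh(\bar By)\,d\nu}.$$
Under $\nu$, the density of $y$ is $\phi$ times an even log-concave function, by (F3). By (F5), $y$ has the law of $\Lambda(\xi)$ for an odd, increasing, 1-Lipschitz function $\Lambda$.

The set $A_0=\{|y|\le\Lambda(c)\}$ has $\nu(A_0)=P(|\xi|\le c)\le\nu(A)$. It is a sublevel set of the positive function $\cosh(\bar By)$. Therefore, replacing $A$ by $A_0$ does not increase the numerator.

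Let $g(s)=\cosh(\bar B\Lambda(s))/\cosh(\bar Bs)$. This function is nonincreasing on $[0,\infty)$, because $\Lambda'(s)\tanh(\bar B\Lambda(s))\le\tanh(\bar Bs)$ almost everywhere. The density of $|\xi+\bar B|$ is proportional to $\phi(s)\cosh(\bar Bs)$. Hence, by (F2),
$$P(W\in A\mid W\in K)\ge\frac{E\big[g(|\xi+\bar B|)\,1\{|\xi+\bar B|\le c\}\big]}{E\big[g(|\xi+\bar B|)\big]}\ge P(|\xi+\bar B|\le c).\qquad∎$$

**Proof of Proposition 5.2.** The null law of each statistic is weakly continuous in $V$, with a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence, the critical value converges in probability. By the continuous mapping theorem, $|T_{Y,n}|-\hat c$ and the test statistic minus its critical value converge jointly. Neither limit has an atom at zero. Thus the probability of passing converges, as does the probability of both passing and covering. The limit of the former is positive, so their ratio converges. ∎
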